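# The Approximability of Node Overlap Removal in Graph Layout Adjustment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Layout adjustment moves $n$ rectangular nodes so that they no longer overlap, while minimizing the sum of their squared displacements. Assuming P ≠ NP, we determine the exponent of the best approximation ratio attainable in polynomial time. For nodes of bounded aspect ratio and arbitrary sizes we give an algorithm that moves no node further than $O(\sqrt{\mathrm{OPT}}\,\log n)$, where OPT is the optimal cost, and so has ratio $O(n\log^2 n)$. Ratio $n^{1-\varepsilon}$ is NP-hard, even for unit squares that each overlap at most one other. For unrestricted rectangles, ratio $O(n^2)$ is attainable and $n^{2-\varepsilon}$ is NP-hard. The last two bounds also hold when orthogonal ordering must be preserved, in that case already for unit squares. For the objective of maximum displacement, each exponent is halved.

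**Keywords:** graph layout, overlap removal, separation constraints, approximation algorithms

## 1 Introduction

The nodes of a drawn graph usually carry labels, whereas the algorithm that placed them usually saw only points. The standard remedy is *layout adjustment*, a second phase which separates the labels while disturbing the drawing as little as possible.

Many methods have been proposed, including force scans [1, 2] and stress minimization [3]. Marriott et al. [4] took total squared displacement as the objective and replaced each non-overlap condition by a linear constraint. Dwyer, Marriott and Stuckey [5] showed how to generate and satisfy such *separation constraints* quickly. Their exact solver is optimal for the constraints chosen, but this says nothing about the distance from the best overlap-free layout.

Minimizing displacement is known to be NP-hard with orthogonal ordering [6] and, for total distance, without it [7]. The ordered problem is tractable for diamonds [8]. Bandyapadhyay et al. [9] approximate the *area* of an order-preserving layout within a constant factor, and Demaine et al. [10] bound the maximum displacement of equal disks up to an additive term. We know of no published result that determines how well the displacement of rectangles can be approximated.

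We answer this question up to a factor $n^{\varepsilon}$. In each entry below, the first ratio is achieved in polynomial time and the second is NP-hard for every $\varepsilon>0$.

| Problem | Sum of squares | Maximum displacement |
|---|---|---|
| Bounded aspect ratio | $O(n\log^2 n)$, $\ n^{1-\varepsilon}$ | $O(\sqrt n\log n)$, $\ n^{1/2-\varepsilon}$ |
| Arbitrary rectangles | $O(n^2)$, $\ n^{2-\varepsilon}$ | $O(n)$, $\ n^{1-\varepsilon}$ |
| Orthogonal ordering | $O(n^2)$, $\ n^{2-\varepsilon}$ | $O(n)$, $\ n^{1-\varepsilon}$ |

The lower bounds in the first and third rows hold for unit squares. All ratios compare with the true optimum for nodes of the given sizes.

The main result is the algorithm in the first row. It first solves a convex program in which separation constraints may be violated at a price, leaving little overlap *area*. It then removes that overlap. A long compressed row of nodes is expensive to expand, but a single horizontal seam opened along the row gives all its nodes vertical room. Once no long row remains, horizontal expansion is cheap.

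This dichotomy is the one behind the Erdős–Szekeres theorem [11] and the covering of planar sets by Lipschitz strips due to Alberti, Csörnyei and Preiss [12]. The work here lies in applying it to rigid nodes of very different sizes.

## 2 Background

Each of the $n\ge2$ nodes $v$ is an open axis-parallel rectangle with width $w_v$, height $h_v$ and centre $(x_v,y_v)$, initially $(x^0_v,y^0_v)$. The data are rational. As in [5], let

$$olap_x(u,v)=\tfrac12(w_u+w_v)-|x_u-x_v|,$$

and define $olap_y$ likewise. Two nodes overlap exactly when both values are positive. Their intersection then has width $\min(olap_x,w_u,w_v)$, and similarly for its height. A layout is *legal* if no two nodes overlap.

Let $d_v$ be the displacement vector of $v$, and put $\phi=\sum_v|d_v|^2$ and $\mu=\max_v|d_v|$. Their minima over legal layouts are $\mathrm{OPT}$ and $\mathrm{OPT}_\mu$. The *ordered* problem assumes distinct initial centres. It also requires $x_u\le x_v$ whenever $x_u^0\le x_v^0$, and the same for $y$.

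*Example 1.* Put unit squares at $(i(1-\delta),\,i(1-2\delta))$ for $i=1,\dots,n$, with $\delta$ small. The method of [5] separates consecutive squares horizontally, since that overlap is the smaller, and so pays $\Omega(n^3\delta^2)$. Moving every second square by $(2\delta,-2\delta)$ is legal and costs $O(n\delta^2)$. That method therefore has ratio $\Omega(n^2)$ on unit squares, even with its exact solver.

A variant of the force scan achieves ratio $O(n^2)$ for all rectangles. The *depth* of an overlapping pair is $\min(olap_x,olap_y)$; in the ordered problem we omit an axis on which the centres agree. Choose a maximal matching of overlapping pairs greedily, by decreasing depth. Let $r_v$ be the depth of the matched pair containing $v$, or $0$ if there is none. Move $v$ right by

$$\sum_{u:\,x^0_u<x^0_v}r_u+\sum_{u:\,x^0_u\le x^0_v}r_u ,$$

and up by the analogous amount. In the unordered problem, ties are first broken by index.

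**Theorem 1.** *For arbitrary rectangles, in both the ordered and the unordered problem, this procedure returns a feasible layout with $\phi\le32n^2\,\mathrm{OPT}$ and $\mu\le 6n\,\mathrm{OPT}_\mu$.*

*Proof.* Both orders are preserved, and the separation of a strictly ordered pair grows by at least $r_u+r_v$. By the greedy choice this is at least the pair's depth, so the result is legal.

In any feasible layout, $|d_u|+|d_v|$ is at least the depth of $u,v$. Applying this to the matching gives $\sum r_v^2\le4\,\mathrm{OPT}$ and $r_v\le2\,\mathrm{OPT}_\mu$. No node moves more than $2\sqrt2\sum r_v$, and $(\sum r_v)^2\le n\sum r_v^2$. ∎

Sections 3–5 concern the unordered problem. The *size* of $v$ is $\rho_v=\min(w_v,h_v)$, taken from the input. We assume $\max(w_v,h_v)\le\alpha\rho_v$ for a fixed integer $\alpha$, on which hidden constants may depend. We also assume that the initial layout is not legal.

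## 3 Relaxing Non-Overlap Constraints

For every pair $e=\{u,v\}$, let $a_e\le b_e$ be the initial values of $olap_x$ and $olap_y$ in increasing order. They may be negative. If $a_e$ belongs to the $x$ axis and $x_u^0\le x_v^0$, define

$$a_e(d)=\tfrac12(w_u+w_v)-(x_v-x_u),$$

and proceed symmetrically if it belongs to the $y$ axis. This affine function of the displacements is the violation of the natural separation constraint for $e$.

Write $z^+=\max(z,0)$. For a parameter $D>0$, introduce variables $\sigma_v\ge0$ and minimize $\sum_v(|d_v|^2+\sigma_v)$ subject to the following, for every pair:

$$(a_e^+)^2\le2(\sigma_u+\sigma_v),\tag{1}$$

$$b_e^+\,a_e(d)\le4\alpha(\sigma_u+\sigma_v),\tag{2}$$

$$a_e(d)\le0\quad\text{if } b_e>2\alpha D.\tag{3}$$

This convex quadratic program can be solved in polynomial time [13]. We start with $D=\frac12\max_e a_e$ and double $D$ until the program has a solution of value at most $2D^2$. That solution is the *relaxed layout*. Its *excess* $A$ is the total area of the nodes minus the area of their union.

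**Theorem 2.** *The search stops in polynomial time with $D\le2\sqrt{\mathrm{OPT}}$. In the relaxed layout no node is displaced by more than $2D$, every overlapping pair has $olap_x,olap_y\le L:=4\alpha D$, and $A=O(D^2\log n)$.*

*Proof.* See Appendix B.

## 4 Opening Seams

We now move nodes in one dimension at a time. Every definition and lemma in this section also applies with the dimensions exchanged.

In the current layout there is an *$x$-arc* from $u$ to $v$ if their $y$-projections intersect and $x_u<x_v$. These arcs form an acyclic graph, whose paths, including single nodes, are the *$x$-paths*. A horizontal move is *safe* if it does not decrease $x_v-x_u$ on any $x$-arc between non-overlapping nodes. A safe move creates no new overlap.

**Lemma 1 (push).** *Suppose the nodes have weights $g_v\ge0$ and no $x$-path weighs more than $\theta$. Then a horizontal move of at most $\theta$ per node lengthens every $x$-arc $(u,v)$ by at least $(g_u+g_v)/2$. If the layout was legal, each node $v$ can then be widened by $g_v$ about its centre without creating overlap.*

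*Proof.* Let $\lambda_v$ be the greatest weight of an $x$-path ending at $v$, not counting $v$ itself. Move $v$ right by $\lambda_v+g_v/2$. On each arc $\lambda_v\ge\lambda_u+g_u$. ∎

Call a layout *shallow* if, for each overlapping pair, $olap_x$ and $olap_y$ are both less than half the shortest side of the two nodes. Legal layouts are shallow.

Let $u_1,\dots,u_k$ be an $x$-path in a shallow layout. Its *seam* is the following staircase curve.

- Between the vertical centre lines of $u_i$ and $u_{i+1}$, it runs horizontally at a height common to their $y$-projections.
- It begins and ends with horizontal rays, leftwards from the centre of $u_1$ and rightwards from the centre of $u_k$.
- Consecutive horizontal pieces are joined along the centre lines, inside the nodes $u_i$.

A node which meets the seam is *threaded*. Put $\chi(v)=0$ for threaded nodes, $\chi(v)=1$ for nodes above the seam, and $\chi(v)=-1$ for nodes below it.

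**Lemma 2 (seam).** *Over the $x$-projection of a threaded node, the seam lies inside that node. Every $y$-arc $(u,v)$ has $\chi(u)\le\chi(v)$, and if both its ends are threaded then they overlap.*

*Proof.* By shallowness, the part of a node's vertical centre line that lies inside the node meets no other node. So the seam enters and leaves each $u_i$ through its left and right sides. Any other threaded node meets a horizontal piece without containing an end of it, and is therefore crossed completely. This proves the first claim.

For a $y$-arc $(u,v)$, shallowness implies that the top and bottom of $v$ are higher than the top and bottom of $u$, respectively. Take a point of the seam over both $x$-projections. If $u$ is above this point then so is $v$, and $\chi(v)=1$ by the first claim. Likewise $\chi(v)=-1$ implies $\chi(u)=-1$. If both are threaded, both contain the point. ∎

To *open the seam by $t$* is to move each node $v$ vertically by $t\chi(v)$. By Lemma 2 this is safe. It remains safe if the threaded nodes instead move by arbitrary amounts in $[-t,t]$. This freedom lets a chain like that of Example 1 buckle.

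**Lemma 3 (corners).** *Suppose that for each overlapping pair, $olap_x$ and $olap_y$ are less than $2^{-9}$ times the shortest side of the two nodes. Then each node overlaps at most four others. Moreover, if $E$ is the sum of $olap_x\cdot olap_y$ over the overlapping pairs, then $O(n)$ safe moves, totalling $O(\sqrt E)$ per node, make the layout legal.*

*Proof.* See Appendix B.

## 5 Removing the Remaining Overlap

We start from the relaxed layout and take four steps. Put $T=D\log n$ and $c=2^{-10}$.

**Step 1: choosing guests and trimming.** Scan the nodes by non-increasing size. Let $A_v$ be the area of $v$ covered by earlier nodes in the relaxed layout, so that $\sum A_v=A$. We classify each node as a *guest* or a *resident*.

If an earlier resident $z$ overlaps $v$ with $\min(olap_x,olap_y)\ge c\rho_v$, then $v$ becomes a guest of one such $z$ and is set aside. In this case $A_v\ge c^2\rho_v^2$ and $\rho_v\le L/c$. The guests therefore have total area $O(A)$ and sides $O(D)$.

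Otherwise $v$ is a resident. Consider the earlier residents that overlap it with $\max(olap_x,olap_y)\ge c\rho_v$. Let $\beta_v$ be the largest value of $\min(olap_x,olap_y)$ among them, or $0$ if there are none. Then $\beta_v<c\rho_v$ and $A_v\ge c\rho_v\beta_v$, and $\beta_v>0$ implies $\rho_v\le L/c$. After the scan, trim a margin $\beta_v$ from all four sides of each resident $v$.

The *target width* $\hat w_v$ of a resident is the greatest original width among it and its guests. The target height $\hat h_v$ is defined similarly. Both are at most $\alpha\rho_v$. Let $g_v$ be the larger of the two differences between a target dimension and the corresponding trimmed dimension.

If a target dimension exceeds the original one, some guest $u$ of $v$ has $\alpha\rho_u\ge\rho_v$, and so $\rho_v^2=O(A_u)$. Each guest has only one host. Hence

$$\sum_v\rho_vg_v=O(A),\qquad\text{and}\qquad g_v>0\ \Rightarrow\ \rho_v\le\rho^*:=\alpha L/c.\tag{4}$$

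**Step 2: separating corners.** Suppose a resident $v$ still overlaps an earlier one. Both overlap values were below $c\rho_v$ before trimming, so their product is at most $A_v$. All trimmed sides of the two nodes are at least $\rho_v/2$. Lemma 3 thus applies with $E\le4A$. It makes the layout of trimmed residents legal, moving each by $O(T)$.

**Step 3: growing to the targets.** Throughout this step the sides of $v$ lie between $\rho_v/2$ and $\alpha\rho_v$. The residents of size at most $D/n$ have $\sum g_v\le\alpha D$, so one push in each dimension brings them to their targets.

By (4), the other residents with $g_v>0$ fall into $O(\log n)$ classes of the form $s/2<\rho_v\le s$. We treat the classes in turn. For the current class let $\theta^2=\sum\rho_vg_v$, summed over the class. Weight each member by the width it still lacks, and give all other nodes weight zero. While some $x$-path weighs more than $\theta$:

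1. Compute its seam, and take out the set $U$ of its nodes of positive weight.
2. Open the seam by $t=100\alpha^2s$.
3. Reinsert the nodes of $U$ with their target widths and heights.

When no such path remains, a push supplies the missing widths. We then do the same for heights.

The total weight is at most $2\theta^2/s$, so at most $2\theta/s$ seams are opened in each dimension. Apart from reinsertion, a class thus moves each node by $O(\theta)$. By (4) and the Cauchy–Schwarz inequality, all classes together move it by $O(\sqrt{A\log n})=O(T)$. No node is reinserted twice. It remains to show that reinsertion is possible.

**Lemma 4 (holes).** *Each time a seam is opened in Step 3, the nodes of $U$ can be reinserted with their target dimensions, without overlap, within $O(T)$ of their previous positions.*

*Proof.* See Appendix A.

**Step 4: housing the guests.** Let $B_z$ be $64\alpha$ times the total area of the guests of $z$. We enlarge the target rectangle of each resident $z$ to a *box* of dimensions $(\hat w_z+p_z)\times(\hat h_z+q_z)$, where $p_zq_z=B_z$. This is a greedy analogue of realizing a floorplan with prescribed areas [14].

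Let $\delta=D/n$. Use a push to increase every height by $\delta$, and set $k_z=1$. We maintain $q_z=k_z\delta$ and $p_z=B_z/q_z$, but do not yet add the widths $p_z$. While some $x$-path of boxes has $\sum p_z>T$, open its seam by $\delta/2$, increase the height of each box on the path by $\delta$, and increment its $k_z$. By Lemma 2 the boxes stay disjoint.

Each iteration increases the potential $\sum_zB_z\sum_{1\le j<k_z}1/j$ by more than $\delta T$. After $N$ iterations the potential is at most $(1+\ln N)\sum B_z$. Since $\sum B_z=O(A)=O(n\delta T)$, we get $N=O(n(1+\ln N))$, and so $N=O(n\log n)$. The vertical movement and every $q_z$ are therefore $O(T)$. A final push of at most $T$ adds the widths $p_z\le T$.

Place each resident $z$, with its original dimensions, at the centre of its box. Each of its guests overlapped $z$ by at most $L$ in both dimensions, and so lay within $O(D)$ of a corner of $z$. Assign the guest to that corner.

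Suppose that $z$ has guests and $q_z\ge p_z$; the other case is symmetric. The box has free strips of full width and height $q_z/2$ at its top and bottom. Split these into four layers of height $q_z/4$, one for each corner. Let $W$ be the larger of $p_z$ and the greatest guest width. Then $W\le\hat w_z+p_z$ and $W=O(T)$.

Shelf packing fits rectangles of total area $F$, widths at most $W$ and heights at most $h$ into width $W$ and height $2F/W+h$ [15]. Here $F\le B_z/(64\alpha)$ and $h\le\sqrt{\alpha F}\le q_z/8$. The height needed is thus at most $q_z/32+q_z/8<q_z/4$. So the guests of each corner fit into the adjacent end of its layer, within $O(T)$ of that corner.

**Theorem 3.** *For every fixed bound on the aspect ratio, a polynomial-time algorithm finds a legal layout in which no node is displaced by more than $O(\sqrt{\mathrm{OPT}}\,\log n)$. This layout has $\phi=O(n\log^2n)\,\mathrm{OPT}$ and $\mu=O(\sqrt n\log n)\,\mathrm{OPT}_\mu$.*

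*Proof.* The relaxation and the four steps move every node by $O(T)$, and $D\le2\sqrt{\mathrm{OPT}}$. Both ratios follow, the second because $\mathrm{OPT}\le n\,\mathrm{OPT}_\mu^2$.

There are $O(n\log n)$ moves, each found by a longest-path computation in an acyclic graph. Irrational thresholds occur only in comparisons and may be rounded up by a constant factor. Until the last push, all coordinates lie on a fixed rational grid determined by the input, $D/n$ and the relaxed layout. Thus all numbers have polynomial length. ∎

## 6 Hardness Results

Two squares that touch at a corner act as a switch: they must pass on either horizontal or vertical pressure. A grid of switches can encode a formula so that a satisfying assignment absorbs a small overlap locally. If there is no such assignment, the pressure is transmitted to long rows of other nodes.

**Theorem 4.** *For every $\varepsilon>0$ it is NP-hard to approximate $\mathrm{OPT}$ within $n^{1-\varepsilon}$, or $\mathrm{OPT}_\mu$ within $n^{1/2-\varepsilon}$, in the unordered problem. This holds even for unit squares each of which initially overlaps at most one other.*

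*Proof.* See Appendix B.

Long thin nodes and ordering constraints both prevent the escape into the other dimension on which Theorem 3 relies. Errors can then accumulate along a chain of nearly $n$ gadgets.

**Theorem 5.** *For every $\varepsilon>0$ it is NP-hard to approximate $\mathrm{OPT}$ within $n^{2-\varepsilon}$, or $\mathrm{OPT}_\mu$ within $n^{1-\varepsilon}$, (a) in the unordered problem for arbitrary rectangles, and (b) in the ordered problem for unit squares.*

*Proof.* See Appendix B.

## 7 Conclusion

Unless P = NP, the best polynomial-time ratio for least-squares layout adjustment has exponent 1 for nodes of bounded aspect ratio, and exponent 2 for arbitrary rectangles or under orthogonal ordering. In particular, no efficient rule for choosing separation constraints is always close to optimal, even on unit squares with very sparse overlap. On the other hand, for bounded aspect ratio, softening the constraints and opening seams improves on the worst case of [5] by almost a factor of $n$.

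Our algorithm has large constants and has not been implemented. We do not know whether its guarantee can be reached in near-linear time, or without the logarithms. Also open are the exponent when the aspect ratio grows as a power of $n$, and the exponent for labels of equal height and unbounded width.

# APPENDIX

## A Finding holes along a seam

We prove Lemma 4 for widths, assuming that all earlier reinsertions succeeded. The proof for heights is symmetric.

Fix $M=O(T)$ that bounds each of the following:

- the quantity $200\alpha^2\rho^*$, and hence $t$;
- the total movement so far of any resident that has not been reinserted, including its move to the relaxed layout;
- the distance from the current centre of any $u\in U$ to the initial centre of $u$ or of any of its guests.

The third bound is available because $u$ has not been reinserted, and because $u$ and its guests have sides $O(D)$ and overlapped in the relaxed layout. Put $R=30\alpha M$ and $\Lambda=11\alpha^2s$.

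Let $u\in U$, so that $\hat w_u,\hat h_u\le\alpha s$. Coordinates refer to the moment before the seam is opened. The layout is legal, so by Lemma 2 the threaded nodes have disjoint $x$-projections.

Call a threaded node *wide* if its width exceeds $\alpha s$. Let $z$ and $z'$ be the nearest wide nodes to the left and right of $u$. Let $\Gamma$ be the closed interval between their $x$-projections, unbounded on a side with no wide node. Put $J=\Gamma\cap[x_u-\alpha s,\,x_u+\alpha s]$.

The threaded nodes whose $x$-projections meet $J$ are not wide, so their widths total at most $4\alpha s$. Their aspect ratios are at most $2\alpha$, so each has height at most $2\alpha^2s$ and their heights total at most $8\alpha^2s$. The seam passes through $u$ and changes height only inside threaded nodes. Hence these nodes, and the seam over $J$, lie within vertical distance $\Lambda$ of $y_u$.

We find an empty rectangle, or *hole*, of width $\hat w_u$ and height at least $t-2\Lambda$.

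*Case 1: $|\Gamma|\ge\hat w_u$.* Choose an interval $I\subseteq J$ of length $\hat w_u$. After the seam is opened, a node over $I$ with $\chi=1$ has its bottom at height at least $y_u-\Lambda+t$. Every other node over $I$ has its top at height at most $y_u+\Lambda$. The hole lies between these heights.

*Case 2: $|\Gamma|<\hat w_u$, and the top or bottom of $z$ or $z'$ is within $R$ of $y_u$.* Opening the seam leaves empty strips of height $t$ along the whole top and bottom of each threaded node. Since $z$ and $z'$ are wide, we can take the hole from the appropriate strip, at the end nearer $u$.

*Case 3: neither case applies.* We show that this is impossible. Both ends of $\Gamma$ lie in $J$, so $z$ and $z'$ come within vertical distance $\Lambda$ of $y_u$. Since Case 2 fails, both their $y$-projections contain $[y_u-R,\,y_u+R]$. Their sizes are then at least $2R/\alpha=60M>\rho^*$. By (4), neither has been resized or reinserted.

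Let $v$ be $u$, or a guest of $u$, with original width $\hat w_u$. By the choice of $M$, the *initial* layout has

$$x_z^0<x_v^0,\qquad olap_x(z,v)\le4M,\qquad olap_y(z,v)\ge R-2M>\max(4M,\,2\alpha D).$$

Constraint (3) therefore put $z$ entirely to the left of $v$ in the relaxed layout. In the same way it put $v$ entirely to the left of $z'$. The gap between $z$ and $z'$ was then at least $\hat w_u$.

Each of $z$ and $z'$ has moved at most $M<R$ in total, so they have been joined by an $x$-arc ever since. All horizontal moves were safe, so the gap has not decreased. This contradicts $|\Gamma|<\hat w_u$.

Thus every $u\in U$ has a hole within $O(T)$ of it, whose $x$-range is within $2\alpha s$ of $x_u$. The centres of the nodes of $U$ are at least $s/4$ apart horizontally, so each hole meets at most $32\alpha$ others.

Insert the nodes one at a time. Earlier insertions block at most $32\alpha$ height intervals of a given hole, each of length at most $\alpha s$. The hole has height at least $t-2\Lambda=78\alpha^2s>(64\alpha+1)\alpha s$. So a free interval of length $\alpha s$ remains, and the node fits there. ∎

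## B Proofs

### Proof of Theorem 2

For a pair $e=\{u,v\}$ write $m=|d_u|+|d_v|$.

*The search.* Suppose $D\ge\sqrt{\mathrm{OPT}}$. Take an optimal legal layout and put $\sigma_v=|d_v|^2$, so that $m^2\le2(\sigma_u+\sigma_v)$. Legality gives $a_e\le m$, which proves (1), and also $a_e(d)\le a_e+m\le2m$.

Constraints (2) and (3) are immediate unless $a_e(d)>0$. In that case, say the axis of $e$ is $x$. Either the pair is separated vertically, and $b_e\le m$. Or it is separated horizontally in the reverse order, and $m\ge(w_u+w_v)/2\ge b_e/\alpha$. In both cases $b_e\le\alpha m\le2\alpha D$. So (3) does not apply, and $b_e^+a_e(d)\le2\alpha m^2$ proves (2).

The value of this solution is $2\,\mathrm{OPT}\le2D^2$. The first $D$ tried is at most $\sqrt{\mathrm{OPT}}$, because $a_e\le m$. Hence the search stops with $D\le2\sqrt{\mathrm{OPT}}$. It takes $O(\log n)$ doublings, since the layout of Theorem 1 shows that $\mathrm{OPT}=O(n^3(\max_e a_e)^2)$.

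*The relaxed layout.* Now let $d,\sigma$ be the solution found. Then $m\le2D$ for every pair. An overlapping pair has $a_e(d)>0$, so $b_e\le2\alpha D$ by (3). Its two overlap values are at most $a_e(d)\le a_e^++m$ and $b_e^++m$, and hence at most $L$.

Put $\tau_v=\sigma_v+|d_v|^2+D^2/n$, so that $\sum\tau_v\le3D^2$. By (1) and (2), an overlapping pair has

$$olap_x\cdot olap_y\le b_e^+a_e(d)+m(a_e^++m)\le(4\alpha+4)(\tau_u+\tau_v)\le16\alpha\max(\tau_u,\tau_v).$$

For a point of node $v$, let $\xi$ and $\eta$ be its distances to the nearest vertical and horizontal sides of $v$. Let $Z_v$ be the set of points of $v$ with $\xi,\eta\le L$ and $\xi\eta\le16\alpha\tau_v$.

A point common to $u$ and $v$ has $\xi\le olap_x$ and $\eta\le olap_y$ with respect to either node, so it lies in $Z_u\cup Z_v$. The sets $v\setminus Z_v$ are therefore disjoint, and $A\le\sum_v\mathrm{area}(Z_v)$. Integrating under the hyperbola at each corner, and using $L^2/(16\alpha\tau_v)\le\alpha n$, gives

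$$\mathrm{area}(Z_v)\le64\alpha\tau_v\,(1+\ln(\alpha n)).$$

Summing over $v$ gives $A=O(D^2\log n)$. ∎

### Proof of Lemma 3

In a shallow layout, a node overlapping $u$ covers a corner of $u$ and extends beyond that corner by more than half its own width and height. Two such nodes at the same corner would violate shallowness. So the overlap graph has degree at most four.

Colour this graph with five colours, and run four rounds for each colour. We show that in a round:

- every node of the current colour which has an overlap loses at least one;
- no overlap is created, and no overlapping pair's $olap_x$ increases;
- an overlapping pair's $olap_y$ at most doubles, and increases only if one of its nodes has the current colour.

Each pair is then affected in at most eight rounds. So the layout stays shallow, the sum of products stays at most $2^8E$, and after twenty rounds the layout is legal.

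Put $\theta=16\sqrt E$. At the start of a round, let $H$ be the nodes of the current colour that have an overlap. For $u\in H$, let $a_u$ be the least $olap_x$ and $b_u$ the least $olap_y$ among its overlaps. Call a node attaining $b_u$ the *partner* of $u$. No two nodes of $H$ overlap, so $\sum_{u\in H}a_ub_u\le\theta^2$.

Give $u$ a *credit* of $b_u$, and call $u$ *active* while its credit is positive. An active node has weight $a_u$, and all other nodes have weight zero.

While some $x$-path weighs more than $\theta$, let $t$ be the least credit of an active node on it. Open its seam by $t$, but move each active node on the path vertically by $t$ away from its partner, and subtract $t$ from its credit. This move is safe and exhausts at least one credit. It lowers $\sum a_u\cdot\mathrm{credit}(u)$ by more than $t\theta$, so the values $t$ sum to at most $\theta$.

By Lemma 2, the $olap_y$ of an overlapping pair can grow only through the extra moves of its one node $u$ in $H$. These total at most $b_u$, so $olap_y$ at most doubles. The same extra moves carry $u$ away from its partner, so a node whose credit is exhausted no longer overlaps its partner.

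When no heavy path remains, apply Lemma 1 with weight $2a_u$ on each active node. This moves every node by at most $2\theta$. It removes, for each active $u$, the overlap attaining $a_u$, if that overlap is still present. ∎

### Proof of Theorem 4

*The formula.* Start from an instance of 3SAT. For a variable with $k$ occurrences, introduce $z_i,z_i'$ for $i\in\mathbb Z_k$, with clauses $(z_i\vee z_i')$ and $(\neg z_i'\vee\neg z_{i+1})$. These force all $z_i$ to be equal and $z_i'=\neg z_i$. Replace the $i$th occurrence by $z_i$ or $z_i'$, according to its sign.

Every clause is now entirely positive or entirely negative. By repeating literals within clauses, we may assume that each variable occurs exactly twice with each sign.

*Wirings.* We build a *base layout* of unit squares in which every pair of centres is of one of four kinds:

- a *horizontal link*, with $\Delta x=1$ and $|\Delta y|\le3/4$;
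- a *vertical link*, with $\Delta y=1$ and $|\Delta x|\le3/4$;
- a *switch*, with $\Delta x=\Delta y=1$;
- a pair at $\ell_\infty$ distance at least $3/2$.

Offset each square from its base position by $(X_v,Y_v)$, where $|X_v|,|Y_v|<1/8$. The result is legal exactly when $X$ does not decrease rightwards along any horizontal link, $Y$ does not decrease upwards along any vertical link, and at each switch at least one of $X,Y$ does not decrease from the lower square to the upper.

A *track* is a row of squares with centres $(i,f(i))$ for consecutive integers $i$. A *column* has centres $(g(j),j)$. In coordinates local to the place where they meet, $f$ and $g$ vanish except as follows.

- At a *crossing*, $f(-1)=g(1)=\frac12$ and $f(1)=g(-1)=-\frac12$. The square at $(0,0)$ is shared.
- At a *switch*, $f=g$, with $f(-1)=f(2)=\frac12$ and $f(1)=1$. The squares at $(0,0)$ and $(1,1)$ are shared and form the switch.

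In both cases, each unshared track square is at distance at least $3/2$ from each unshared column square.

A *fan* joins track ends, whose heights differ by multiples of 6, to a single root. Take $2^h$ consecutive positions at spacing 6 that include these ends. Join neighbouring pairs by chains of horizontal links of slopes $\pm3/4$ that meet midway, and repeat with the meeting points. Keep only the chains that lead to actual ends. A fan has $O(h2^h)$ squares, and its unlinked pairs are at distance at least $3/2$. Fans for columns are obtained by exchanging the dimensions.

*The construction.* A *block* has two adjacent tracks for each variable, at spacing 6. It has a column for each clause, at spacing 12, with the positive clauses on the left. One column position between the positive and negative clauses is left empty. There the two tracks of each variable merge into one square and split again, using two fans with two leaves each.

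Each track is assigned one positive and one negative occurrence of its variable, so that all occurrences are used. It meets the columns of those two clauses in switches, and all other columns in crossings. Fans below and above join the columns to a bottom root and a top root.

A *wire* is a straight chain of $\ell$ linked squares. A *stage* is a vertical chain of $K+1$ vertical wires alternating with $K$ blocks, each wire linked to the adjacent roots. We lengthen the columns so that all track heights are multiples of 6. We extend all tracks to two vertical lines well clear of the rest of the stage, and join them there by fans to a left root and a right root.

The base layout is a horizontal chain of $K+1$ horizontal wires alternating with $K$ stages. Wires are numbered from $0$. Let $\delta=1/(16K\ell)$. The initial layout has the following offsets:

- $X=-i\delta$ on horizontal wire $i$ and on the stage to its right;
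- $Y=-j\delta$ on vertical wire $j$ of each stage and on the block above it;
- $Y=0$ elsewhere.

Only the links from a right or top root to the next wire are violated. So each square overlaps at most one other.

*A satisfiable formula.* Fix a satisfying assignment. Lower $X$ by $\delta$ on each track from the upper square of its false literal's switch onwards, and on the right fans. In each column choose a switch of a true literal. Lower $Y$ by $\delta$ from its upper square onwards, and on the top fans.

Now $X$ is constant along horizontal links, $Y$ is constant along vertical links, and no switch has a decrease in both. The layout is legal, no wire has moved, and no square has moved more than $\sqrt2\,\delta$.

*An unsatisfiable formula.* We claim that every legal layout has

$$\mu\ge K\delta/2\qquad\text{and}\qquad\phi\ge\ell(K\delta)^2/2.\tag{5}$$

This is immediate if some square moves by $1/16$ or more. Otherwise all offsets are less than $1/8$ in absolute value. Call a switch *closed* if $X$ does not decrease across it.

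Consider a block. If some variable has both a closed positive switch and a closed negative switch, then $X$ does not decrease from the left root of the stage to its right root. If there is no such variable, some assignment makes the literals of all closed switches true. That assignment falsifies a clause, whose column then has no closed switch. So $Y$ does not decrease from the bottom root of the block to its top root.

Hence either $X$ does not decrease across any of the $K$ stages, or in some stage $Y$ does not decrease across any of its $K$ blocks. In both cases there are two wires such that, in one coordinate, the displacement of every square of the second exceeds that of every square of the first by at least $K\delta$. Pairing their squares proves (5).

*The gaps.* First take $K=1$. The number $P$ of squares outside the wires is polynomial in the size of the formula and independent of $\ell$, and $n=P+4\ell$. The gap for $\phi$ is at least $\ell/(4P)$. This exceeds $n^{1-\varepsilon}$ when $\ell$ is a sufficiently large power of $P$.

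Next take $\ell=1$. Then $n\le P^{O(1)}K^2\log K$, and the gap for $\mu$ is at least $K/(2\sqrt2)$. This exceeds $n^{1/2-\varepsilon}$ when $K$ is a sufficiently large power of $P$. ∎

### Proof of Theorem 5

Each reduction takes an instance of size $N$ and a large even integer $K$, and produces $n=O(KN)$ nodes. A yes-instance has a feasible layout with $\mu\le N^{O(1)}$, and so with $\phi\le KN^{O(1)}$. A no-instance forces $\mu=\Omega(K)$ and $\phi=\Omega(K^3)$. The theorem follows by taking $K$ to be a sufficiently large power of $2N$.

**(a)** In *dynamic storage allocation* we are given $N$ items, each with an integer size and a time interval, and a capacity $B$. Each item must be given a subinterval of $[0,B]$ of its size, with integer ends, so that items with overlapping time intervals receive non-overlapping subintervals. The problem is strongly NP-complete [16, problem SR2]. We may assume that $B\le N^{O(1)}$, that no size exceeds $B$, and that the times are integers in $[0,2N]$.

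Let $C=4K^2$. Stack $K+1$ *slabs*, each with $x$-projection $(0,2NC)$ and height $C$, leaving gaps of height $B$. On the floor of each gap put one rectangle for each item. Its height is the item's size, and its $x$-projection is the time interval scaled by $C$. In a yes-instance, raising each item by at most $B$ gives a legal layout.

Now take a legal layout of a no-instance. If some node moves by $K^2$ or more, we are done. Otherwise, $x$-projections that intersected still intersect, and each item is still between its two slabs. Every gap then has height at least $B+1$, since otherwise rounding down the items' distances from the floor would give an allocation.

So the vertical displacement of slab $j+K/2$ exceeds that of slab $j$ by at least $K/2$. There are $K/2$ disjoint pairs of this kind, which gives both bounds.

**(b)** Let $P$ be a set of $N$ points with distinct $x$-coordinates and distinct $y$-coordinates, and let $k\le N$. It is NP-hard to decide whether $k$ axis-parallel lines can separate all pairs of points of $P$ [17]. The link between this problem and ordered layouts is due to Bandyapadhyay et al. [9], and we use it in the following form.

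Suppose a legal ordered layout of unit squares has its centres in a $W\times H$ box. Then at most $W+H$ lines suffice to separate the initial centres. Indeed, a randomly shifted unit grid almost surely separates all the new centres, and on average $W+H$ of its lines meet the box. Since the orders are preserved, each line can be matched by one that splits the initial centres in the same way.

Let $S$ consist of seven points with distinct coordinates, one in each cell of a $3\times3$ grid except the lower left and upper right cells. Separating $S$ takes four lines, since three lines make at most six cells. Let $P'$ be $P$ with its coordinates exchanged.

Form $Q$ by placing small copies of $P,S,P',S$ in the unit square, each above and to the right of the previous one. The instance consists of unit squares centred at the points of $Q+j(k+4)(1,1)$, for $0\le j<K$.

In a yes-instance, use $k$ lines through each copy of $P$, their mirror images through each copy of $P'$, and the four grid lines through each copy of $S$. The lines through a copy of $S$ also separate it, everything before it, and everything after it from one another. So all pairs are separated, with exactly $k+4$ lines of each direction per copy of $Q$.

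Move each centre to the point whose coordinates are the number of vertical lines to its left and the number of horizontal lines below it. The layout is legal and ordered, and each square moves by $O(N)$.

In a no-instance, no line meets the bounding boxes of two parts of $Q$, so separating $Q$ takes at least $2(k+1)+8=2k+10$ lines. In any feasible layout, the bounding box of the centres of each copy therefore has $W+H\ge2k+10$. These boxes are ordered along both axes.

Thus $x+y$ increases by at least $(K/2-1)(2k+10)$ from a square of copy $j$ to the corresponding square of copy $j+K/2$. Initially the increase was $(K/2)(2k+8)$. The difference is at least $K-2k-10$, which is at least $K/2$ when $K\ge4k+20$. So in each of $K/2$ disjoint pairs, one square moves by $\Omega(K)$. ∎
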